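\documentclass{llncs}

\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\begin{document}

\title{Scheduling MapReduce Jobs on Unrelated Processors without Linear Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Fotakis, Milis, Zampetakis and Zois that non-preemptive scheduling of MapReduce jobs on unrelated processors admits a $54$-approximation for total weighted completion time. Earlier proofs solve an interval-indexed linear program, filter its solution and invoke the rounding theorem of Shmoys and Tardos. We replace these steps by an auction in which an overloaded processor passes on the task that bids least per unit of time. The analysis consists of two inequalities and a geometric sum. For every fixed $\epsilon>0$, the ratio is $36+\epsilon$ when the Map and Reduce processors are disjoint, and $48+\epsilon$ otherwise. In the disjoint case the same argument handles data shuffle, with ratio $36+\epsilon$ if Shuffle tasks run on their Reduce processors and $48+\epsilon$ if each Reduce processor has its own input processor.
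\end{abstract}

\section{Introduction}

A MapReduce job has two sets of tasks, Map tasks and Reduce tasks, and the second set must wait until the first is finished. Fotakis, Milis, Zampetakis and Zois~\cite{FMZZ} proved that the total weighted completion time of such jobs on unrelated processors can be approximated within a factor of $54$ in polynomial time. In this paper we prove their theorem from first principles, with a smaller constant.

\smallskip
\noindent{\bf Motivation.}
Already for a single job, the problem contains makespan minimization on unrelated processors. Every proof of the theorem must therefore supply a constant approximation for that problem, and must also decide which jobs to serve early. The known proofs take the first ingredient from a rounding theorem and the second from a linear program. We show that one elementary procedure provides both.

\smallskip
\noindent{\bf Related Work.}
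Moseley et al.~\cite{MDKS} gave a $6$-approximation on unrelated processors for jobs with one Map task and one Reduce task. The $54$-approximation of~\cite{FMZZ} allows any number of tasks. It schedules the two phases separately by the $27/2$-approximation of Correa et al.~\cite{CSV} and then merges the two schedules. The bound of $27/2$ rests on an interval-indexed LP, a filtering step, and the rounding theorem of Shmoys and Tardos~\cite{ST}, which in turn uses the integrality of the bipartite matching polytope. Two models of data shuffle are also treated in~\cite{FMZZ}, with ratios $54$ and $81$. Later, Fotakis et al.~\cite{FMPVZ} removed the merging step and obtained the ratio $37.87$, for disjoint as well as shared processors. Theirs is the most direct proof that we know, and it retains the LP, the filtering and the rounding theorem. For the makespan alone, Gairing et al.~\cite{GMW} gave a combinatorial $2$-approximation based on unsplittable generalized flows.

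Our outer loop, which doubles a deadline, is due to Hall et al.~\cite{HSSW}. We use the version of Garg et al.~\cite{GKP}, who bound the weight left unscheduled at each deadline and do so, for concurrent open shop, by LP rounding; see also Khuller et al.~\cite{KLSSV}. Our inner loop borrows from proposal and auction algorithms. Dean et al.~\cite{DGI} showed that a Gale--Shapley procedure finds a stable assignment that overloads each machine by at most one job, an ordinal analogue of~\cite{ST}. Raising an offer after it is refused is the idea behind the processes of Kelso and Crawford~\cite{KC} and Bertsekas~\cite{B}, and a multiplicative auction for matching was given by Zheng and Henzinger~\cite{ZH}.

\smallskip
\noindent{\bf Our Results.}
In Section~2 we give, for every fixed $\epsilon>0$, a deterministic $(36+\epsilon)$-approximation for the model of~\cite{FMZZ}, where Map and Reduce processors are disjoint. If they may overlap, the ratio is $48+\epsilon$, which for small $\epsilon$ is below $54$ but above the ratio of~\cite{FMPVZ}. The new ingredient is Lemma~\ref{le:auction}. It analyzes an auction in which the tasks of a job bid for processor time out of a common budget, equal to the weight of the job. The assignment is integral at all times, so nothing has to be rounded. Map and Reduce tasks take part in the same auction, so nothing has to be merged. None of the results cited above is used in the proofs.

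In Section~3 we obtain ratios $36+\epsilon$ and $48+\epsilon$ for the two shuffle models, again with disjoint Map and Reduce processors, in place of $54$ and $81$.

\smallskip
\noindent{\bf Problem statement and notation.}
We are given a set $\mathcal{J}$ of jobs, all available at time zero, and processors $1,\ldots,m$. Job $j$ has a weight $w_j>0$, a nonempty set of Map tasks and a nonempty set of Reduce tasks. There are $N$ tasks in all. Map tasks run on the processors of a set $\mathcal{P}_\mathcal{M}$ and Reduce tasks on those of a set $\mathcal{P}_\mathcal{R}$. These sets are disjoint unless we say otherwise. Task $k$ needs $p_{i,k}\ge 0$ uninterrupted time units on processor $i$, and we put $p_{i,k}=\infty$ if $i$ is of the wrong kind. A processor runs one task at a time, and a Reduce task may start only when all Map tasks of its job are finished. The \emph{Map-Reduce scheduling problem} is to minimize $\sum_j w_jC_j$, where $C_j$ is the time at which the last task of $j$ finishes. We write $C^*_j$ for the completion times in a fixed optimal schedule.

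By scaling, the weights and the finite processing times are integers. If every task of a job takes time zero on some processor, we execute the job at time zero and delete it. Thus $C^*_j\ge1$ for all $j$.

For a set $S$ of jobs, let $w(S)=\sum_{j\in S}w_j$. The \emph{load} of a processor is the total processing time of the tasks assigned to it. A set of jobs is \emph{$D$-packable} if all their tasks can be assigned so that every load is at most $D$. In particular,
\begin{equation}\label{eq:opt}
\{j : C^*_j\le D\}\ \text{ is $D$-packable, for every } D.
\end{equation}

\section{Map-Reduce scheduling problem}

The algorithm has two parts: (i) for a given deadline, an auction selects jobs and assigns their tasks; (ii) the auction is repeated on the rejected jobs with the deadline doubled. Throughout, $\lambda>1$ is a fixed rational number and
\[K=2\lambda+1 .\]

\subsection{Assigning tasks for one deadline}

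Fix a set $S\subseteq\mathcal{J}$ and a deadline $D>0$. Task $k$ \emph{fits} processor $i$ if $p_{i,k}\le D$. Every task $k$ holds a \emph{bid} $b_k>0$, and its \emph{rate} on $i$ is $b_k/p_{i,k}$, read as $\infty$ if $p_{i,k}=0$. We write $b(j)$ for the total bid of the tasks of job $j$, and $b(X)=\sum_{j\in X}b(j)$.

A task visits the processors that it fits in increasing order. Once it has been evicted from all of them, it raises its bid and starts again. A job is rejected when its total bid reaches its weight.

\begin{algorithm}[h!]
Algorithm \textsc{Auction}$(S,D)$
\begin{algorithmic}[1]
\State Give every task of every job in $S$ the bid $1/(3N)$.
\State Reject every job that has a task fitting no processor.
\State Put each task of the other jobs on the first processor that it fits.
\While{some processor $i$ has load greater than $KD$}
  \State \emph{Evict} from $i$ a task $k$ of smallest rate, and let $j$ be its job.
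  \If{$k$ fits a processor after $i$}
    \State Put $k$ on the next such processor.
  \Else
    \State \emph{Raise} $b_k$ to $\min\{\lambda b_k,\ b_k+w_j-b(j)\}$.
    \State Put $k$ on the first processor that it fits.
    \If{$b(j)=w_j$}
      \State Reject $j$ and remove its tasks from the processors. They keep their bids.
    \EndIf
  \EndIf
\EndWhile
\State Accept the jobs that were not rejected, with their current assignment.
\end{algorithmic}
\end{algorithm}

Note that $b(j)\le w_j$ at all times. A task is evicted at most $m$ times with the same bid, and each of its raises, except possibly the last, multiplies the bid by $\lambda$. Hence the auction stops after $O(Nm\log(3N\max_jw_j))$ evictions and runs in polynomial time. When it stops, every load is at most $KD$.

\begin{lemma}\label{le:auction}
Let $R$ be the set of jobs rejected by \textsc{Auction}$(S,D)$. Then $w(R)\le 2\,w(S\setminus O)$ for every $D$-packable set $O\subseteq S$.
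\end{lemma}

\begin{proof}
Let the \emph{price} $y_i$ be the largest rate at which a task was ever evicted from processor $i$, or $0$ if there was no such eviction. Prices are finite, since an overloaded processor holds a task of positive length. We claim that the final bids satisfy
\begin{equation}\label{eq:two}
b(S)\ \ge\ 2\lambda D\sum_i y_i
\qquad\text{and}\qquad
b(O)\ \le\ \frac13+\lambda D\sum_i y_i .
\end{equation}

For the first inequality, let $y_i>0$ and consider the last eviction from $i$ at rate $y_i$. The evicted task has length at most $D$. So the other tasks on $i$ at that moment have total length more than $(K-1)D=2\lambda D$. Their rates are at least $y_i$, so together they bid at least $2\lambda Dy_i$. None of them is evicted afterwards, because that would be a later eviction from $i$ at a rate of at least $y_i$. Thus they never change their bids or reach another processor, whether or not their jobs are rejected. Summing over $i$ therefore counts no task twice.

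For the second inequality, observe that whenever $k$ fits $i$,
\[b_k\le \frac1{3N}+\lambda y_i\,p_{i,k}.\]
Indeed, either $b_k$ was never raised, or before its last raise $k$ was evicted from $i$ with a bid of at least $b_k/\lambda$. Now sum over the tasks of $O$, using an assignment of them in which every load is at most $D$.

By~(\ref{eq:two}) we have $2b(O)\le \frac23+b(S)$, that is, $b(O)\le\frac23+b(S\setminus O)$. Every task of $O$ fits some processor, so every $j\in R\cap O$ has $b(j)=w_j$. Hence
\[
w(R\cap O)\ \le\ b(O)\ \le\ \tfrac23+b(S\setminus O)\ \le\ \tfrac23+w(S\setminus O).
\]
The weights are integers, so $w(R\cap O)\le w(S\setminus O)$. Adding $w(R\setminus O)\le w(S\setminus O)$ proves the lemma.\qed
\end{proof}

\subsection{Doubling the deadline}

We now place the auction in the framework of~\cite{HSSW,GKP}. Each deadline gets one time window for its Map tasks and a later one for its Reduce tasks. Within a window, each processor runs the tasks assigned to it in any order.

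\begin{algorithm}[h!]
Algorithm \textsc{Doubling}
\begin{algorithmic}[1]
\State $S\gets\mathcal{J}$
\For{$D=1,2,4,\ldots$, until $S$ is empty}
  \State Run \textsc{Auction}$(S,D)$, and set $D_j=D$ for every accepted job $j$.
  \State Run the Map tasks of the accepted jobs within $[KD,2KD]$.
  \State Run their Reduce tasks within $[2KD,3KD]$.
  \State Let $S$ be the set of rejected jobs.
\EndFor
\end{algorithmic}
\end{algorithm}

Once $D\ge\sum_k\min_ip_{i,k}$, the set $S$ itself is $D$-packable, and by Lemma~\ref{le:auction} no job is rejected. So the number of rounds is polynomial in the size of the input.

\begin{theorem}\label{thm:main}
For disjoint $\mathcal{P}_\mathcal{M}$ and $\mathcal{P}_\mathcal{R}$, Algorithm \textsc{Doubling} is a polynomial-time $12K$-approximation for the Map-Reduce scheduling problem. The ratio is $54$ for $\lambda=7/4$, and $36+\epsilon$ for $\lambda=1+\epsilon/24$.
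\end{theorem}

\begin{proof}
The loads in round $D$ are at most $KD$, so all tasks can be run within their windows. The Map windows of different rounds do not overlap, and neither do the Reduce windows. In each round the Map window precedes the Reduce window. Hence the schedule is feasible, and $C_j\le 3KD_j$.

Below, $D$ ranges over $1,2,4,\ldots$. The jobs rejected in round $D$ are those with $D_j>D$. By~(\ref{eq:opt}) we may apply Lemma~\ref{le:auction} with $O=\{j\in S: C^*_j\le D\}$, which gives
\[ w(\{j: D_j>D\})\ \le\ 2\,w(\{j : C^*_j>D\}). \]
For $D$ beyond the last round this is trivial. Multiply by $D$ and sum over $D$. Since $\sum_{D<D_j}D=D_j-1$, and $\sum_{D<C^*_j}D\le 2C^*_j-1$ because $C^*_j\ge 1$, we get $\sum_jw_j(D_j-1)\le 2\sum_jw_j(2C^*_j-1)$. Therefore
\begin{equation}\label{eq:four}
\sum_j w_jD_j\ \le\ 4\sum_jw_jC^*_j ,
\end{equation}
and so $\sum_jw_jC_j\le 12K\sum_jw_jC^*_j$.\qed
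\end{proof}

\noindent{\em Remark.} Neither Lemma~\ref{le:auction} nor~(\ref{eq:four}) uses the disjointness of $\mathcal{P}_\mathcal{M}$ and $\mathcal{P}_\mathcal{R}$. If the two sets intersect, we run the Map tasks of round $D$ within $[2KD,3KD]$ and its Reduce tasks within $[3KD,4KD]$. Now no two windows overlap, and $C_j\le4KD_j$. The ratio is $16K$, which is $54$ for $\lambda=19/16$ and $48+\epsilon$ for $\lambda=1+\epsilon/32$.

\section{Map-Shuffle-Reduce scheduling problem}

The model of~\cite{FMZZ} accounts for the transfer of intermediate data by a third kind of task, subject to the following rules.

\smallskip
\noindent{\bf Properties}\\
{\em
(i) For each Map task and each Reduce task of the same job there is one Shuffle task, with a nonnegative length that does not depend on the processor.\\
(ii) A Shuffle task runs without interruption, after its Map task and before its Reduce task.\\
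(iii) Shuffle tasks that feed the same Reduce processor run one at a time.
}

\smallskip
For a Reduce task $k$, let $s_k$ be the total length of the Shuffle tasks that feed it. As in~\cite{FMZZ}, we absorb $s_k$ into the processing time of $k$; the times of Map tasks are unchanged. We scale the original instance so that the Shuffle lengths are integers too, and we delete only those jobs that can be executed in zero time including their Shuffle tasks. Then $C^*_j\ge1$ as before. The only other property of the optimum used to derive~(\ref{eq:four}) was~(\ref{eq:opt}), and Lemma~\ref{le:auction} does not need integer processing times. So in each case it suffices to check~(\ref{eq:opt}) for the modified times and to fit the tasks into windows.

\subsection{Shuffle Tasks on the Reduce Processors}

In the first model, a Shuffle task occupies the processor of its Reduce task.

\begin{theorem}
For disjoint $\mathcal{P}_\mathcal{M}$ and $\mathcal{P}_\mathcal{R}$ and every fixed $\epsilon>0$, the Map-Shuffle-Reduce scheduling problem with Shuffle tasks on their Reduce processors has a polynomial-time $(36+\epsilon)$-approximation.
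\end{theorem}

\begin{proof}
Give Reduce task $k$ the time $p_{i,k}+s_k$ on processor $i$. Any schedule that assigns $k$ to $i$ spends this much time on $i$ for $k$ and its Shuffle tasks before the job completes, so~(\ref{eq:opt}) holds. Run \textsc{Doubling}, and in the time allotted to $k$ execute first its Shuffle tasks and then $k$. The Map tasks of the job are already finished, so the schedule is feasible. We have $C_j\le3KD_j$, and~(\ref{eq:four}) gives the ratio $12K$.\qed
\end{proof}

\subsection{Shuffle Tasks on Input Processors}

In the second model, each Reduce processor $i$ has its own \emph{input processor}, which runs the Shuffle tasks of the Reduce tasks assigned to $i$.

\begin{corollary}
For disjoint $\mathcal{P}_\mathcal{M}$ and $\mathcal{P}_\mathcal{R}$ and every fixed $\epsilon>0$, the Map-Shuffle-Reduce scheduling problem with input processors has a polynomial-time $(48+\epsilon)$-approximation.
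\end{corollary}

\begin{proof}
Give Reduce task $k$ the time $(p_{i,k}+s_k)/2$ on processor $i$. Up to time $D$, processor $i$ and its input processor together do at most $2D$ units of work, so~(\ref{eq:opt}) holds. Run the auctions of \textsc{Doubling} and keep its Map windows. In round $D$, the actual work assigned to $i$ and its input processor totals at most $2KD$. Execute it within $[2KD,4KD]$, one task at a time, with each Reduce task after its Shuffle tasks. These windows do not overlap, and each follows the Map window of its round. Thus the schedule is feasible and $C_j\le 4KD_j$, and~(\ref{eq:four}) gives the ratio $16K$.\qed
\end{proof}

\section{Conclusions}

The ratios $54$ and $81$ of~\cite{FMZZ} follow, with room to spare, from a single auction. Its analysis compares two amounts: what the tasks left on the processors have bid, and what the tasks of an optimal schedule would pay at the same prices.

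Our algorithm discards all bids at the end of a round and leaves processors idle until their windows open. It would be interesting to know whether one auction for all deadlines at once can give a much smaller ratio with an equally short proof.

\end{document}
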